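# A Cube-Root Law for the Incremental Delayed Subgradient Method with Geometric Delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the distribution of the delays, and not only their size, affects the rate of the incremental delayed subgradient method for nonsmooth convex–concave problems. Cyclic delays of order $T$ force a worst-case error of order $\sqrt{T/N}$ after $N$ cycles. We show that geometric delays of mean $T-1$, redrawn in every cycle, give an expected duality gap of order $T^{1/3}/\sqrt N$. This holds when the partial subgradients are bounded and Lipschitz in the opponent's variable, and $N$ is at least a constant multiple of $T^2$. We also show that the exponent $1/3$ is sharp. For a fixed number $m\ge2$ of components with independent delays, large $T$ and polynomial horizons, examples in at most three dimensions give a matching lower bound, up to logarithms, for every constant step size.

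**Keywords:** random delay; incremental method; minimax problem; subgradient method; lower bound

## 1. Introduction

We consider the problem

$$\min_{u\in\mathcal X}\max_{v\in\mathcal Y}\;F(u,v):=\sum_{i=1}^mF_i(u,v),\tag{1}$$

where $\mathcal X$ and $\mathcal Y$ are compact convex subsets of Euclidean spaces and each $F_i$ is convex–concave, possibly nonsmooth.

For $m=1$, Nedić and Ozdaglar [1] analyzed the projected subgradient method. Arunrat and Nimana [2] let each player use a stale value of its own variable together with the current value of the opponent's. Feesantia, Arunrat and Nimana [3] extended this to (1). Their incremental delayed subgradient method (IDSM) has separate delays and a separate projection for each component. Their estimates depend on the delays only through an upper bound, their experiments use cyclic delays, and they raise the problem of choosing that bound. We ask a different question: *for delays of a given average size, does their distribution change the rate?*

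For Lipschitz convex objectives, the guarantees known to us have order $\sqrt{T/N}$, where $T$ is a maximal delay, an average delay or a number of workers [4–6]. Adibi, Mitra and Hassani [7] obtained this order for delayed minimax methods. For smooth monotone problems with a fixed delay, Censor and Shehu [8] showed that the optimal number of rounds is proportional to the delay. In all these results, the delay multiplies the iteration count by $T$. Delays that are independent across time and agents are studied, with diminishing step sizes, in [9].

We prove that under geometric delays the IDSM pays only the factor $T^{2/3}$, provided that the subgradients are Lipschitz in the opponent's variable and the horizon is long enough (Theorem 1). For fixed $m\ge2$, independent delays and polynomial horizons, no constant step size does better, up to logarithms (Theorem 2). To our knowledge, both statements are new even for convex minimization.

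Our starting point is the observation of Mitliagkas et al. [10] that geometric staleness acts like momentum in expectation. Analyses of nonsmooth momentum methods, such as [11], do not apply, because here the noise enters the iterate directly and is not filtered by the momentum. Our Lyapunov function contains Fukushima's regularized gap function [12], and the lower bound uses the perturbed test function technique [13].

Section 2 fixes notation, Section 3 proves the upper bound, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

Write $z=(u,v)\in\mathcal Z:=\mathcal X\times\mathcal Y$, and let $D$ bound the diameter of $\mathcal Z$. The duality gap

$$\operatorname{Gap}(z):=\max_{v'\in\mathcal Y}F(u,v')-\min_{u'\in\mathcal X}F(u',v)$$

dominates the error $|F(u,v)-F^*|$ studied in [3], where $F^*$ is the saddle value.

Fix selections $\widetilde\nabla_uF_i$ and $\widetilde\nabla_vF_i$ of partial subgradients and supergradients. For $a=(a^u,a^v)$ and $z$ in $\mathcal Z$, put

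$$S(a;z):=\sum_{i=1}^m\big(\widetilde\nabla_uF_i(a^u,v),\,-\widetilde\nabla_vF_i(u,a^v)\big),$$

$$e(a;z):=F(u,a^v)-F(a^u,v)-\langle S(a;z),z-a\rangle .$$

Thus $e(a;z)$ is the linearization error at $z$ caused by the stale point $a$.

The projection $P$ onto $\mathcal Z$ is nonexpansive, and $\frac12\operatorname{dist}^2(\cdot,\mathcal Z)$ is convex with gradient $I-P$. For all points $a,a'$ and all $c\in\mathcal Z$,

$$\langle a-Pa,c-Pa\rangle\le0,\qquad \langle (a-Pa)-(a'-Pa'),Pa-Pa'\rangle\ge0.\tag{2}$$

We also use the Azuma–Hoeffding inequality. If $\zeta_j$ are martingale differences and $|\zeta_j|\le c_j$ for deterministic $c_j$, then $|\sum\zeta_j|\le t(\sum c_j^2)^{1/2}$ with probability at least $1-2e^{-t^2/2}$.

## 3. The Method with Geometric Delays

**Assumption 1.** *On $\mathcal Z$, the selections $\widetilde\nabla_uF_i$ and $\widetilde\nabla_vF_i$ have norm at most $B$, and $\|S(a;z)-S(a;z')\|\le L\|z-z'\|$.*

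No continuity in a player's own variable is required. The assumption covers $f_i(u)+C_i(u,v)-g_i(v)$ with nonsmooth $f_i,g_i$ and a smooth coupling $C_i$, including the games tested in [3]. It also covers Lagrangians of nonsmooth Lipschitz convex programs with bounded multipliers. We set $G:=\sqrt2\,mB$.

**Assumption 2.** *Let $T\ge1$ and $q=1/T$. The delays of cycle $k$ are independent of those of earlier cycles. Each $\tau_i^k$ and each $\mu_i^k$ equals $s\in\mathbb N_0$ with probability $\pi_s=q(1-q)^s$.*

Within one cycle, the delays may be dependent or even equal.

**Algorithm 1 (IDSM [3]).** Choose $\gamma>0$ and $z_0\in\mathcal Z$, and set $z_k=z_0$ for $k<0$. In cycle $k\ge0$, start from $z_{k,1}=z_k=(u_k,v_k)$. For $i=1,\dots,m$, compute

$$g_{k,i}=\big(\widetilde\nabla_uF_i(u_{k-\tau_i^k},v_k),\,-\widetilde\nabla_vF_i(u_k,v_{k-\mu_i^k})\big),\qquad z_{k,i+1}=P(z_{k,i}-\gamma g_{k,i}).$$

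Set $z_{k+1}=z_{k,m+1}$. The output is $\widehat z_N=\frac1N\sum_{k=0}^{N-1}z_k$.

**Remark 1.** The cyclic delays $\tau_i^k=k\bmod n$ of [3] cost a full factor $n$, by the classical example in [14, Section 3.2.1]. Let $J=\lceil N/n\rceil+1$ and $F_i(u)=B\max_{j\le J}u_j$ on the ball of radius $D/2$ about $0$. Start at $0$ and select the smallest maximizing index. Each period uncovers at most one coordinate, so the last coordinate stays zero. Hence $\operatorname{Gap}(\widehat z_N)\ge mBD/(2\sqrt J)$ for every step size.

### 3.1. Technical Lemmata

Let $\mathbb E_k$ denote expectation given the delays before cycle $k$. Put

$$g_k=\sum_ig_{k,i},\qquad d_k=\mathbb E_kg_k=\sum_{s\ge0}\pi_sS(z_{k-s};z_k),\qquad \xi_k=g_k-d_k,$$

and $d_{-1}=d_0$. Nonexpansiveness gives $\|z_{k,i}-z_k\|\le\gamma\sum_{j<i}\|g_{k,j}\|$, so $\|z_{k+1}-z_k\|\le\gamma G$. For $c\in\mathcal Z$, summing $\|z_{k,i+1}-c\|^2\le\|z_{k,i}-\gamma g_{k,i}-c\|^2$ over $i$ then yields

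$$\|z_{k+1}-c\|^2\le\|z_k-c\|^2-2\gamma\langle g_k,z_k-c\rangle+\gamma^2G^2.\tag{3}$$

**Lemma 1.** *Let Assumption 1 hold, and let $a,y,z,z'\in\mathcal Z$.*

*(i) We have $F(u,v')-F(u',v)\le\langle S(a;z),z-z'\rangle+e(a;z)$ and $0\le e(a;z)\le2G\|z-a\|$.*

*(ii) If $w\ge1$ and $\nu=(z-y)/w$, then*

$$e(a;y+\nu)-e(a;y)\le\langle S(z;z)-S(a;z),\nu\rangle+2L\|\nu\|\big(\|z-a\|+\|z-y\|\big).$$

**Proof.** (i) The first inequality is the sum of the subgradient inequalities for $F(\cdot,v)$ at $a^u$ and for $F(u,\cdot)$ at $a^v$. Taking $z'=z$ gives $e\ge0$. Applying it with stale point $z$ and comparison point $a$ gives $F(u,a^v)-F(a^u,v)\le G\|z-a\|$, and hence the upper bound.

(ii) The function $\varphi(z)=F(u,a^v)-F(a^u,v)$ is convex, with subgradient $S(z;a)$ at $z$. Thus

$$\varphi(y+\nu)-\varphi(y)\le\frac{\varphi(z)-\varphi(y)}w\le\langle S(z;a),\nu\rangle.$$

The left side of (ii) is therefore at most

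$$\langle S(z;a)-S(a;y+\nu),\nu\rangle-\langle S(a;y+\nu)-S(a;y),y-a\rangle.$$

Replacing both second arguments in the first term by $z$ costs at most $L\|\nu\|(\|z-a\|+\|z-y\|)$. The second term has the same bound. □

In the next two lemmata, Assumptions 1 and 2 hold, $\gamma=G=1$ and $LT\le1$. The constants in $O(\cdot)$ are absolute. Define

$$w=T^{2/3},\qquad y_0=z_0,\qquad \nu_k=(z_k-y_k)/w,\qquad y_{k+1}=y_k+\nu_k .$$

By induction, $y_k\in\mathcal Z$ and $\|\nu_k\|\le1$. With $d_k^-=\sum_s\pi_sS(z_{k-1-s};z_k)$, we have

$$d_k-d_k^-=q\big(S(z_k;z_k)-d_k^-\big),\qquad\|d_k^--d_{k-1}\|\le L.\tag{4}$$

Hence $\Delta_k:=d_k-d_{k-1}$ satisfies $\|\Delta_k\|\le3/T=3w^{-3/2}$. The following lemma improves on the resulting Cauchy–Schwarz bound.

**Lemma 2.** $\displaystyle \mathbb E\sum_{k<N}\langle\Delta_k,\nu_k\rangle\le O(1+N/w^2)$.

**Proof.** Put

$$p_k=P(y_k-2wd_{k-1}),\qquad \eta_k=\frac{p_k-y_k}{2w},\qquad c_k=y_k+w\eta_k\in\mathcal Z,$$

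$$Q_k=w\|d_{k-1}\|^2-\frac1{4w}\operatorname{dist}^2(y_k-2wd_{k-1},\mathcal Z).$$

Then $\|\eta_k\|\le1$ and $0\le Q_k\le w$. Consider

$$\Phi_k=\tfrac12\|z_k-c_k\|^2+wQ_k+\tfrac12w^2\|\eta_k\|^2 .$$

Fix $k$. Write $d=d_{k-1}$, drop the index from $\Delta_k,\nu_k,\eta_k$, and set $r=\nu-\eta$ and $b=w(\eta_{k+1}-\eta)$. Then

$$z_k-c_k=wr,\qquad c_{k+1}-c_k=\nu+b,\qquad p_{k+1}-p_k=\nu+2b.$$

Since $\|p_{k+1}-p_k\|\le\|\nu-2w\Delta\|\le7$, we have $\|b\|\le4$. Also $\|r\|\le2$. We estimate the three terms of $\Phi_k$ in turn.

First,

$$\tfrac12\|z_{k+1}-c_{k+1}\|^2=\tfrac12\|z_{k+1}-c_k\|^2-w\langle r,\nu+b\rangle+O(1).$$

Using (3) with $c=c_k$, and $w\|\Delta\|\le3$, we get

$$\tfrac12\mathbb E_k\|z_{k+1}-c_{k+1}\|^2-\tfrac12\|z_k-c_k\|^2\le-w\langle d+\eta,r\rangle-w\langle r+b,r\rangle+O(1).\tag{5}$$

Second, $(I-P)(y_k-2wd)=-2w(d+\eta)$. Convexity of the squared distance gives

$$Q_{k+1}-Q_k\le2w\langle d,\Delta\rangle+w\|\Delta\|^2+\langle d+\eta,\nu-2w\Delta\rangle .$$

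The first inequality in (2), with $c=y_k$, gives $\langle d+\eta,\eta\rangle\le0$. Therefore

$$w(Q_{k+1}-Q_k)\le w\langle d+\eta,r\rangle-2w^2\langle\Delta,\nu-r\rangle+O(1).\tag{6}$$

Third, the second inequality in (2) reads $\langle w\Delta+b,\nu+2b\rangle\le0$. Hence

$$\tfrac12w^2\big(\|\eta_{k+1}\|^2-\|\eta\|^2\big)=w\langle b,\eta\rangle+O(1)\le-w\langle b,r+2b\rangle-w^2\langle\Delta,\nu+2b\rangle+O(1).\tag{7}$$

Adding (5)–(7),

$$\mathbb E_k\Phi_{k+1}-\Phi_k\le-3w^2\langle\Delta,\nu\rangle+2w^2\langle\Delta,r-b\rangle-w\|r+b\|^2-w\|b\|^2+O(1).$$

Write $r-b=(r+b)-2b$. By Young's inequality, the three middle terms total at most $5w^3\|\Delta\|^2\le45$. Sum over $k$ and use $\Phi_N\ge0$ and $\Phi_0\le2w^2$. □

**Lemma 3.** *The errors $e_k=\sum_s\pi_se(z_{k-s};z_k)$ satisfy*

$$\frac1N\,\mathbb E\sum_{k<N}e_k=O\big(T^{2/3}+LT^2+T^2/N\big).$$

**Proof.** Let $E_k=\sum_s\pi_se(z_{k-1-s};y_k)$. Then $E_0=0$ and

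$$E_{k+1}=q\,e(z_k;y_{k+1})+(1-q)\sum_s\pi_se(z_{k-1-s};y_{k+1}).$$

The first term is at most $2qw$. To the second we apply Lemma 1(ii) with $z=z_k$, noting that $\sum_s\pi_s\|z_k-z_{k-1-s}\|\le T$ and $\|z_k-y_k\|\le w\le T$. Together with (4), this gives

$$E_{k+1}\le(1-q)E_k+(T-1)\langle\Delta_k,\nu_k\rangle+2qw+5LT.$$

Summing and using Lemma 2,

$$\frac1N\,\mathbb E\sum_{k<N}E_k\le O\big(T^2/N+T^2/w^2\big)+2w+5LT^2,$$

and $T^2/w^2=w$. Finally, Lemma 1(ii) for the full step from $y_k$ to $z_k$ gives $e_k\le E_k+2w+4LwT\le E_k+6w$. □

### 3.2. Bounds for Constant Step Size

**Theorem 1.** *Under Assumptions 1 and 2, there is an absolute constant $C$ such that, for all $\gamma>0$ and $N\ge1$,*

$$\mathbb E\operatorname{Gap}(\widehat z_N)\le\frac{D^2}{\gamma N}+C\gamma G^2\Big(T^{2/3}+\gamma LT^2+\frac{T^2}N\Big).$$

*In particular, if $N\ge\max\{T^{4/3},(LDT/G)^2\}$ and $\gamma=D/(GT^{1/3}\sqrt N)$, then*

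$$\mathbb E\operatorname{Gap}(\widehat z_N)\le(1+3C)\,\frac{GD\,T^{1/3}}{\sqrt N}.$$

**Proof.** By convexity–concavity and Lemma 1(i),

$$N\operatorname{Gap}(\widehat z_N)\le\max_{z\in\mathcal Z}\sum_{k<N}\langle d_k,z_k-z\rangle+\sum_{k<N}e_k .$$

We decompose

$$\langle d_k,z_k-z\rangle=\langle g_k,z_k-z\rangle-\langle\xi_k,z_k-z_0\rangle+\langle\xi_k,z-z_0\rangle.$$

The first terms are controlled by (3), the second have mean zero, and $\mathbb E\|\sum_{k<N}\xi_k\|\le G\sqrt N$. The expected maximum is thus at most

$$\frac{D^2}{2\gamma}+\frac{N\gamma G^2}2+DG\sqrt N\le\frac{D^2}\gamma+N\gamma G^2.$$

Now divide the variables by $\gamma G$ and the functions by $\gamma G^2$. This replaces $(\gamma,G,L)$ by $(1,1,\gamma L)$ and divides $e_k$ by $\gamma G^2$. If $\gamma LT\le1$, Lemma 3 finishes the proof. Otherwise, Lemma 1(i) gives $e_k\le2\gamma G^2T\le2\gamma G^2\cdot\gamma LT^2$. □

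**Remark 2.** To meet the bounded-delay assumption of [3], truncate the delays at $\lceil T\log(2mN^2)\rceil$. This changes the run with probability at most $1/N$, so it adds at most $GD/N$ to the bound.

## 4. A Worst-Case Example

**Theorem 2.** *Let $m\ge2$, and let the delays in Assumption 2 be mutually independent. There is an absolute constant $c>0$ with the following property. For each $K\ge2$ there is $T_0(K)$ such that, whenever $T\ge T_0(K)$, $T^2\le N\le T^K$ and $B,D,\gamma>0$, some instance of (1) and some starting point satisfy*

$$\mathbb E\operatorname{Gap}(\widehat z_N)\ge\frac{c\,BD\,T^{1/3}}{\sqrt N\,\log^5T}.$$

*The instance is deterministic. It has $\mathcal Y=\{0\}$ and $\mathcal X\subset\mathbb R^3$ of diameter at most $D$, and it satisfies Assumption 1 with $L=0$.*

Zero components do not change the iterates, so we take $m=2$. The main example works like a heat engine. The randomness of the delays excites a fast coordinate $y$. That coordinate passes energy to a slow coordinate $x$ and keeps it oscillating.

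We keep the notation $q,\pi_s,z_k,d_k,\xi_k$ and reuse the other letters of Section 3.1. Below, $c$ and $C$ are positive absolute constants. The symbol $\widetilde O$ hides powers of $\log T$ and constants depending on $K$. The symbol $o(1)$ refers to $T\to\infty$ with $K$ fixed, uniformly in all indices.

### 4.1. The Construction

Set

$$\delta=\frac1{\log T},\quad h=\Big(\frac\delta T\Big)^{2/3},\quad\gamma_0=\delta\sqrt h,\quad\varepsilon=\frac{\sqrt h}\delta,\quad R=\frac{\delta^9}\varepsilon,\quad\lambda=\frac{\delta^3}{\sqrt R},\quad\omega=\frac h{\sqrt R}.$$

Then $\gamma_0\varepsilon=h$, $\varepsilon h=q$ and $\omega\lambda=q\delta^{-6}$. Up to powers of $\log T$,

$$\gamma_0,\ \varepsilon,\ 1/R\sim h^{1/2},\qquad\lambda\sim h^{1/4},\qquad\omega\sim h^{5/4},\qquad q\sim h^{3/2}.$$

The matrix $A=\begin{pmatrix}-1&1\\-1&0\end{pmatrix}$ has eigenvalues $(-1\pm i\sqrt3)/2$. Hence $\|(I+hA)^n\|\le C_0e^{-hn/4}$ for $h\le1/2$, with an absolute $C_0\ge1$. Define

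$$\kappa(\theta)=1+\frac{\sin\theta}{10C_0},\qquad\phi(X)=\tfrac12X^2+\tfrac12\max\{X,0\}^2,$$

$$\mathcal X=[-R,R]\times\{(y,t):y^2+t^2\le\varepsilon^{-2},\ |y|\le1\},$$

$$F(x,y,t)=R\phi(x/R)+\tfrac12\kappa(\lambda x)y^2-t,\qquad F_{1,2}=\tfrac12F\pm xy/R .$$

Each $F_i$ is $C^1$, piecewise $C^2$ and linear in $t$. For large $T$, on $\mathcal X$ we have

$$\partial_{xx}F_i\ge\frac1{4R},\qquad\partial_{yy}F_i\ge\frac14,\qquad\partial_{xy}F_i=o(R^{-1/2}),\qquad\|\nabla F_i\|\le3.$$

So $F_i$ is convex on $\mathcal X$. The supremum of its tangent planes extends it convexly to $\mathbb R^3$, and we select $\nabla F_i$ on $\mathcal X$. The diameter of $\mathcal X$ is at most $3/\varepsilon$.

Run the IDSM with step size $\gamma_0$ from $z_0=(-\varepsilon R^{3/2},0,1/\varepsilon)$. Write $z_k=(x_k,y_k,t_k)$ and

$$X_k=\frac{x_k}R,\quad V_k=-\frac{d_k^x}{\varepsilon\sqrt R},\quad W_k=-\frac{d_k^y}\varepsilon,\quad\theta_k=\lambda x_k,\quad\Omega_k=\delta^3V_k,\quad\sigma_k^2=\delta^2\,\mathbb E_k(\xi_k^y)^2 .$$

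Then $V_0=1$ and $W_0=0$. The energy of the slow coordinate is $H_k=\phi(X_k)+\frac12V_k^2$.

From $d_{k+1}=(1-q)d_k+q\nabla F(z_{k+1})$, we obtain

$$V_{k+1}=(1-q)V_k-\omega\big[\phi'(X_{k+1})+\tfrac\lambda2\kappa'(\theta_{k+1})y_{k+1}^2\big],\tag{8}$$

$$W_{k+1}=(1-q)W_k-h\,\kappa(\theta_{k+1})y_{k+1}.\tag{9}$$

We always have $X_{k+1}-X_k=\widetilde O(h)$. Unless the constraint $|x|\le R$ acts during the cycle,

$$X_{k+1}-X_k=\omega V_k-(\gamma_0/R)\,\xi_k^x.\tag{10}$$

Suppose that $(y,t)$ lies on the upper arc of the disc and $|y|\le3/4$. One component step increases $t$ by $\gamma_0/2$ and changes $y$ by $O(\gamma_0)$. The squared norm becomes $\varepsilon^{-2}(1+h+O(q))$. The projection therefore multiplies the point by $1-h/2+O(q)$ and returns it to the arc, with the constraint $|y|\le1$ inactive. Hence, as long as $\|(y_k,W_k)\|\le1/2$,

$$y_{k+1}-y_k=h(W_k-y_k)-\gamma_0\xi_k^y+O(q),\qquad W_{k+1}-W_k=-h\kappa(\theta_k)y_k+O(q).\tag{11}$$

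The proofs below involve $O(N^2)$ martingale sums. Those in Lemma 4 are sums of the bounded $\xi_k$ with deterministic coefficients. Those in Lemma 5 are stopped when the bounds of Lemma 4 first fail, so their increments also have deterministic bounds $c_j$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1/2$ every such sum has magnitude at most $C(K\log T\sum c_j^2)^{1/2}$. **We work on this event, with $T$ large.**

### 4.2. Persistence of the Oscillation

**Lemma 4.** *For all $k\le N$, we have $\|(y_k,W_k)\|\le1/2$ and $|V_k|\le10$.*

**Proof.** Let $Y_k=(y_k,W_k)$, so that $Y_0=0$, and suppose that the first bound holds before time $k$. Apply variation of constants to (11) with the matrix $I+hA$. Since $h\sum_n\|(I+hA)^n\|\le5C_0$ and $|\kappa-1|\le1/(10C_0)$,

$$\|Y_k\|\le\tfrac12\max_{j<k}\|Y_j\|+O(\varepsilon)+\gamma_0\Big\|\sum_{j<k}(I+hA)^{k-1-j}\binom{\xi_j^y}{0}\Big\|.$$

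The last term is $O(\delta\sqrt{K\log T})=o(1)$. The first bound follows by induction.

Next consider a maximal interval on which $V_k\ge1$, and let $j$ be its first index. By (8), $V_j\le1+o(1)$. Over any $n$ consecutive cycles of this interval, the right sides of (10) sum to at least

$$\omega n-\widetilde O(h)\sqrt n\ge\omega n/2-o(1).$$

The lower constraint can only increase $X$. Counting from $j$, or from the last action of the upper constraint, we get

$$X_k\ge\min\{1,-1+\omega(k-j)/2\}-o(1).$$

So $X_k\ge1/2$ once $k-j\ge4/\omega$, and from then on (8) makes $V$ decrease. Before that, $V$ gains at most $(2+o(1))\omega$ per cycle. Thus $V_k\le10$. The same argument with signs reversed gives $V_k\ge-10$. □

For an integer interval $I=[j,l)\subset[0,N)$ with $|I|\le T$, write $[a]_I=T^{-1}\sum_{k\in I}a_k$.

**Lemma 5.** *For every such interval:*

*(i) $[X^2]_I\ge c[H]_I-o(1)$.*

*(ii) If $H\le1/8$ on $I$, then $[V^2]_I=[H]_I+o(1)$ and*

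$$H_l-H_j\ge c\,\delta^{-3}[\sigma^2V^2]_I-C|I|/T-o(1).\tag{12}$$

**Proof.** Fix a smooth function $\chi$ with $\chi(X)=X$ for $|X|\le1/2$ and $\chi(X)=0$ for $|X|\ge3/4$. By (8) and (10), the increment of $\chi(X_k)V_k$ is

$$\omega\big[\chi'(X_k)V_k^2-\chi(X_k)\phi'(X_k)+o(1)\big]-(\gamma_0/R)\chi'(X_k)V_k\xi_k^x .$$

This also holds when the constraint on $x$ acts, because $\chi$ then vanishes near both $X_k$ and $X_{k+1}$. Summing over $I$ and dividing by $\omega T\to\infty$ gives

$$[\chi'V^2-\chi\phi']_I=o(1).$$

For $|X|\le1/2$, the expression in brackets equals $2V^2-2H=2H-4\phi$. Elsewhere it is bounded, so it is always at least $2H-CX^2$. This proves (i). Since $H\le1/8$ implies $|X|\le1/2$, it also proves the first claim of (ii).

It remains to prove (12). By (8) and (10),

$$H_{k+1}-H_k=-q\big[V_k^2+\tfrac12\delta^{-9}\Omega_k\kappa'(\theta_k)y_k^2+o(1)\big]-(\gamma_0/R)\phi'(X_k)\xi_k^x.$$

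The martingale part sums to $\widetilde O(h^{1/4})$ over $I$. Therefore

$$H_l-H_j=-[V^2]_I-\tfrac12\delta^{-9}[\Omega\kappa'y^2]_I+o(1).\tag{13}$$

To evaluate the last average, let $\Psi(\theta,\Omega,y,W,\sigma^2)$ be a fixed smooth function, $2\pi$-periodic in $\theta$. Besides (11), on $I$ we have

$$\theta_{k+1}-\theta_k=h\Omega_k-\lambda\gamma_0\xi_k^x,\qquad\Omega_{k+1}-\Omega_k=\widetilde O(h^{5/4}),\qquad\sigma_{k+1}^2-\sigma_k^2=O(q).$$

The last estimate holds because a $\pi$-average of a bounded sequence changes by $O(q)$ per cycle. Since $\gamma_0^2\,\mathbb E_k(\xi_k^y)^2=h\sigma_k^2$, Taylor's formula gives

$$\mathbb E_k\Psi_{k+1}-\Psi_k=h\,(\mathcal L_0+\Omega\partial_\theta)\Psi+\widetilde O(h^{5/4}),\qquad\mathcal L_0=(W-y)\partial_y-\kappa y\,\partial_W+\tfrac12\sigma^2\partial_y^2 .$$

The increments of $\Psi$ are $O(\gamma_0)$. Summing over $I$ and dividing by $hT$, we obtain

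$$[(\mathcal L_0+\Omega\partial_\theta)\Psi]_I=\widetilde O(h^{1/4}).\tag{14}$$

We apply (14) to finitely many functions. Write $a\simeq b$ when $[a-b]_I=O(\delta^9|I|/T)+\widetilde O(h^{1/4})$. Note that $|\Omega|^3=O(\delta^9)$.

The functions $U_1=y^2+W^2/\kappa$ and $U_2=(y-W/\kappa)^2+W^2/\kappa$ satisfy

$$\mathcal L_0U_1=\sigma^2-2y^2,\qquad\mathcal L_0U_2=\sigma^2-2W^2/\kappa .$$

Let $\psi(\theta)$ be smooth and periodic, with mean $\overline\psi$. Taking $\Psi=\Omega^2\psi U_1$ and $\Psi=\Omega^2\psi U_2$ gives

$$\Omega^2\psi\,y^2\simeq\tfrac12\Omega^2\sigma^2\psi\simeq\Omega^2\psi\,W^2/\kappa.\tag{15}$$

Taking $\Psi$ to be $\Omega^{n-1}\sigma^2$ times a periodic primitive of $\psi-\overline\psi$ gives

$$\Omega^n\sigma^2\psi\simeq\Omega^n\sigma^2\,\overline\psi\qquad(n=1,2).\tag{16}$$

Finally, $\Psi=\Omega\kappa'U_1$ gives

$$0\simeq\Omega\kappa'(\sigma^2-2y^2)+\Omega^2\kappa''U_1-\Omega^2\kappa'^2W^2/\kappa^2 .$$

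Both $\kappa'$ and $\kappa''$ have mean zero, so (15) and (16) reduce this relation to

$$-\tfrac12\Omega\kappa'y^2\simeq\tfrac18\,\overline{\kappa'^2/\kappa}\;\sigma^2\Omega^2 .$$

The coefficient on the right is a positive absolute constant. Substituting into (13), with $\Omega^2=\delta^6V^2$ and $V^2\le100$, proves (12). □

**Lemma 6.** $F(\widehat z_N)-\min_{\mathcal X}F\ge cR$.

**Proof.** We first bound the noise from below. Let $\operatorname{Var}_k$ denote the variance of a function of $z_{k-s}$ when $s$ has law $\pi$. The two delays are independent, and $\partial_yF_{1,2}=\frac12\kappa y\pm X$. Hence

$$\sigma_k^2/\delta^2\ge2\operatorname{Var}_k(X)\ge\tfrac12\operatorname{Var}_k(\phi'(X)),$$

where we used that $\phi'$ is 2-Lipschitz. The $\pi$-mean of $\phi'(X)$ is $d_k^x+O(\lambda)=o(1)$, and $|\phi'(X)|\ge|X|$. Therefore

$$\sigma_k^2/\delta^2\ge\tfrac12\sum_s\pi_sX_{k-s}^2-o(1).\tag{17}$$

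We claim that $H_k\ge1/32$ for all $k\le N$. Otherwise, let $l$ be the first index at which this fails. Let $j$ be the smallest index such that $H\le1/8$ on $[j,l]$. Since $H_0\ge1/2$ and the increments of $H$ are $o(1)$, we have $H_j\ge1/8-o(1)$.

Fix $a\in(0,1/2]$ with $Ca\le1/50$, where $C$ is the constant in (12). Cut $[j,l)$ into blocks of length $n=\lfloor aT\rfloor$, the last possibly shorter. By (12), $H$ loses at most $1/50+o(1)$ on each of the first and last blocks.

Let $I$ be any other block, and let $k\in I$. Then $H\ge1/32$ on $(k-n,k]$, and $\pi_s\ge1/(2T)$ for $s<n$. By Lemma 5(i) and (17), $\sigma_k^2\ge c\delta^2$. By Lemma 5(ii), $[V^2]_I\ge a/32-o(1)$. So (12) shows that $H$ gains at least $c/\delta-C>0$ on $I$. Thus $H_l\ge1/8-1/25-o(1)>1/32$, a contradiction.

The claim and Lemma 5(i) give

$$\frac1N\sum_{k<N}|X_k|\ge\frac1N\sum_{k<N}X_k^2\ge c.$$

On the other hand, summing (8) gives $\frac1N\sum_{k<N}\phi'(X_k)=o(1)$. Since $\phi'(X)=\frac32X+\frac12|X|$, the average $\widehat X=\frac1N\sum_{k<N}X_k$ is at most $-c/3+o(1)$. Finally, $\min_{\mathcal X}F=-1/\varepsilon$, so $F(\widehat z_N)-\min_{\mathcal X}F\ge R\phi(\widehat X)$. □

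### 4.3. Arbitrary Step Sizes

**Proof of Theorem 2.** By scaling, we may assume $B=D=1$. Put

$$\Lambda=R/\gamma_0=\delta^{25/3}T^{2/3},\qquad\eta=\sqrt{\Lambda/N}\le1.$$

Since $\eta\ge\delta^5T^{1/3}/\sqrt N$, it suffices to obtain an expected gap of at least $c\eta$.

*Case $\gamma\le\eta/\Lambda$.* On $[0,1]$, take $F_1(u)=\eta u/2$, $F_2=0$ and $u_0=1$. Since $\gamma N\eta\le1$, all iterates are at least $1/2$. The gap is at least $\eta/4$.

*Case $\gamma\ge\eta$.* On $[0,1]$, take $F_1(u)=u$, $F_2(u)=-u/2$ and $u_0=1$. Every cycle ends at a point not smaller than $\min\{\gamma/2,1\}$. The gap is again at least $\eta/4$.

*Case $\eta/\Lambda<\gamma<\eta$.* Let $b=\frac13\min\{1,h/\gamma\}$ and $\beta=\gamma b/\gamma_0$. With $F_i$ and $\mathcal X$ from Section 4.1, use the components $\beta bF_i(\cdot/\beta)$ on $\beta\mathcal X$. Their gradients are bounded by $3b\le1$, and the diameter is at most $3\gamma b/h\le1$. The iterates with step size $\gamma$ are $\beta$ times those analyzed above. By Lemma 6, with probability at least $1/2$ the gap is at least

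$$c\beta bR=c\gamma b^2\Lambda=\frac c9\min\Big\{\gamma\Lambda,\frac{h^2\Lambda}\gamma\Big\}\ge\frac c9\min\{\eta,\,h^2N\eta\}.$$

For large $T$ we have $h^2N\ge h^2T^2\ge1$, which completes the proof. □

## 5. Conclusions

The distribution of the delays changes the rate of the IDSM. Under Assumption 1 and for long horizons, geometric delays multiply the number of cycles by at most order $T^{2/3}$, whereas cyclic delays of the same mean multiply it by order $T$. For fixed $m\ge2$, independent delays and polynomial horizons, the factor $T^{2/3}$ is attained up to logarithms.

The lower bound concerns the IDSM with a constant step size. It does not cover $m=1$, or methods that inspect the delays and discard stale subgradients. We have also not determined the sharp dependence on $m$, or the rate when the subgradients are not Lipschitz in the opponent's variable.
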